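# The Symmetry Ladder: In What Order Can an Architecture Give Up Its Symmetries?

Claude

*Autonomous unpublished manuscript*

## Abstract

For an approximately equivariant target, the best subgroup to tie weights over changes as the sample grows. It passes through a finite sequence, the *ladder* of the target, from the full group $G$ to the trivial one. We ask which ladders exist. We consider linear layers whose weight space contains the regular representation of a finite group, which covers the usual convolutional settings. The possible transitions obey a single selection rule. A step from $H$ to an architecture $K$ with more parameters occurs for an open set of targets unless $K<H$ and $H$ is a union of proper subgroups meeting pairwise in $K$. In that case it never occurs. The same rule decides which chains of subgroups are ladders. In particular, all-or-nothing weight tying is possible exactly when $G$ has no partition in the sense of Baer, Kegel and Suzuki. Adding reflections to circular convolution rules it out for almost every target. The number of unavoidable intermediate architectures is always $0$, $1$ or $2$, and we determine it for every finite group. Finally, more data can make it optimal to restore a symmetry that was abandoned earlier.

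## 1. Introduction

Tying weights over a subgroup lowers variance and adds bias, so the best subgroup depends on the sample size. Mohammad et al. (2026) study this dependence for linear maps on a cyclic group. When the symmetry defect is averaged over all directions, they find that only the two extreme architectures are optimal. For one structured defect on $C_{12}$ they find a longer sequence, $12\to4\to1$, which they call a ladder.

Almost every target has a ladder of its own. Which ladders are possible? Must each rung be a subgroup of the previous one? Can any rung be skipped? The target has far more degrees of freedom than the group has elements, so one might expect every sequence with growing parameter counts to occur.

This is true for cyclic convolution and false in general. The three subgroups $A,B,C$ of order two in $G=C_2\times C_2$ have risks satisfying
$$r_A+r_B+r_C=2r_G+r_1$$
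for every target and sample size. So when the two extreme architectures tie, one of $A,B,C$ is at least as good as both. We show that identities of this kind are the only obstruction to a transition.

**Contributions.**

1. A *selection rule* that lists all possible transitions, for every finite group (Theorem 3).
2. A characterization of the nested ladders. Their transition points can be prescribed arbitrarily (Theorem 4).
3. The length of the shortest ladder of every finite group (Theorem 5). This gives the list of groups for which all-or-nothing tying fails for almost every target (Corollary 6).
4. All ladders of cyclic convolution, and an explicit target that visits every subgroup (Proposition 7).
5. A proof that, in the regular representation of a group with many subgroups, a single random defect rarely gives the all-or-nothing ladder (Proposition 8).

These results concern the exact risk minimizer for a fixed target. They say which architectures can or must be optimal, and not by how much.

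## 2. Setup: ladders of subgroups

**Group action.** Let $G\ne1$ be a finite group and $\rho:G\to O(d)$ a representation. The weight space $\mathcal M=\mathbb R^{d\times d}$ carries the Frobenius inner product and the orthogonal action $g\cdot W=\rho(g)W\rho(g)^{-1}$. We write $K<H$ for a proper subgroup.

**Architecture family.** For $H\le G$, let $\mathcal V_H$ be the space of matrices fixed by $H$, and put $p_H=\dim\mathcal V_H$. The orthogonal projection onto $\mathcal V_H$ is $\Pi_HW=|H|^{-1}\sum_{h\in H}h\cdot W$.

We call $\rho$ *ample* if some matrix $U$ has an orthonormal orbit $(g\cdot U)_{g\in G}$. A permutation representation is ample whenever some pair of coordinates $(i,j)$ is fixed only by the identity: take $U=e_ie_j^\top$. **We assume ampleness throughout, except in Proposition 9.** The stabilizer of $\Pi_HU$ is exactly $H$, so
$$\mathcal V_H\subseteq\mathcal V_L\iff L\le H.\tag{1}$$

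**Data and estimator.** We observe $n\ge d+2$ independent samples of $y=Wx+\sigma\xi$, where $\sigma>0$ and $x,\xi$ are independent $\mathcal N(0,I_d)$ vectors. Architecture $H$ returns $\Pi_H\hat W$, where $\hat W$ is ordinary least squares. The error $\hat W-W$ has mean zero and, by the formula for the inverse Wishart mean, covariance $\sigma^2(n-d-1)^{-1}I$ on $\mathcal M$. The excess risk $\mathbb E\|\Pi_H\hat W-W\|^2$ is therefore exactly
$$r_H(s)=\delta_H^2+s\,p_H,\qquad \delta_H=\|W-\Pi_HW\|,\qquad s=\frac{\sigma^2}{n-d-1}.\tag{2}$$
This formula is known (Elesedy and Zaidi, 2021; Huang et al., 2023). Mohammad et al. fit by constrained least squares instead. Appendix B shows that this selects the same subgroups in the limit of a small defect $\varepsilon=\delta_G$.

**Ladders.** We let $s$ range over $(0,\infty)$. A sequence $G=H_0,H_1,\dots,H_\ell=1$ with $p_{H_0}<\dots<p_{H_\ell}$ is the *ladder of $W$* if there are *transition points* $s_1>\dots>s_\ell>0$ such that
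$$\operatorname*{arg\,min}_{L\le G}\,r_L(s_i)=\{H_{i-1},H_i\}\qquad(1\le i\le\ell).$$
Risks are affine in $s$, so $H_i$ is then the unique optimum for $s_{i+1}<s<s_i$, with $s_0=\infty$ and $s_{\ell+1}=0$. We call the $H_i$ *rungs* and the pairs $H_{i-1}\to H_i$ *steps*. A sequence *is a ladder* if it is the ladder of some target.

Rescaling the defect keeps the ladder and multiplies all $s_i$ by a common factor. For a small enough defect, every rung is thus optimal at some integer $n$.

**Proposition 1 (Ladders are generic and stable).** Lebesgue-almost every target has a ladder. The targets with a given ladder form an open set.

Every ladder is therefore attained by a set of targets of positive measure. Proofs are in Appendix A.

## 3. The selection rule and the shortest ladder

Let $K<H$. We say that $H$ is *partitioned over $K$* if there are subgroups $L_1,\dots,L_m$, the *parts*, with $K<L_j<H$, such that every element of $H\setminus K$ lies in exactly one of them. For $K=1$ we just say that $H$ is *partitioned*. If $K$ is normal in $H$, the condition says that $H/K$ is partitioned.

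**Proposition 2 (Risk identity).** If $L_1,\dots,L_m$ partition $H$ over $K$, then for every target and every $s$,
$$\sum_{j=1}^m|L_j|\,r_{L_j}=|H|\,r_H+(m-1)|K|\,r_K,\tag{3}$$
and the weights on the two sides have the same total. The identity also holds for $r_L=\|\Pi_Lf-f^\star\|^2$, where $f,f^\star$ lie in any real Hilbert space on which $G$ acts orthogonally.

The second form covers test-time averaging of any trained network $f$, under squared loss and a $G$-invariant input law. By (3), $H$ and $K$ cannot both be strictly better than all the $L_j$. Our first theorem says that nothing else forbids a step.

**Theorem 3 (Selection rule).** Let $H,K\le G$ with $p_H<p_K$. Then $H\to K$ is a step of some ladder if and only if either

- neither of $H,K$ contains the other, or
- $K<H$ and $H$ is not partitioned over $K$.

Thus every sideways move in the subgroup lattice is allowed, while some downward moves are not. For abelian $G$, the forbidden steps are those where $H/K$ is elementary abelian of rank at least two (Lemma A4).

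Along a chain, the allowed steps can be combined freely.

**Theorem 4 (Nested ladders).** A chain $G=H_0>H_1>\dots>H_\ell=1$ is a ladder if and only if no $H_{i-1}$ is partitioned over $H_i$. In that case it is realized with any prescribed transition points $s_1>\dots>s_\ell>0$.

Let $b(G)$ be the least number of intermediate rungs in a ladder. Almost every target needs at least $b(G)$ intermediate architectures, and an open set of targets needs exactly that many.

Call $G$ *exceptional* if, for some prime $q$, it is isomorphic to one of:

- $\mathbb F_q^k$ with $k\ge3$;
- $\mathbb F_q^k\rtimes C$ with $k\ge2$, where $C\le\mathbb F_q^\times$ has prime order and acts by scalars.

The smallest groups of the two kinds have orders $8$ and $18$. All exceptional groups are partitioned.

**Theorem 5 (Shortest ladder).** The number $b(G)$ does not depend on the ample representation, and
$$b(G)=\begin{cases}0&\text{if $G$ is not partitioned},\\ 1&\text{if $G$ is partitioned and not exceptional},\\ 2&\text{if $G$ is exceptional}.\end{cases}$$

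The bound $b(G)\le2$ needs sideways moves. By Theorem 4, a nested ladder of $\mathbb F_q^k$ descends one dimension at a time and has $k-1$ intermediate rungs. The shortest ladder moves to a hyperplane and then to a line outside that hyperplane.

Baer, Kegel and Suzuki classified the partitioned finite groups in 1961. We take the list from Garonzi and Lucena Dias (2019); see also Zappa (2003). It is used only in the following corollary.

**Corollary 6 (When all-or-nothing tying fails).** Suppose $G$ is one of the following:

1. a group of non-prime order in which, for some prime $q$, the elements with $x^q\ne1$ generate a proper subgroup;
2. a Frobenius group;
3. $S_4$, or $\mathrm{PSL}_2(q)$ or $\mathrm{PGL}_2(q)$ for a prime power $q\ge4$;
4. a Suzuki group $\mathrm{Sz}(2^{2m+1})$ with $m\ge1$.

Then, for almost every target, an intermediate subgroup strictly beats both $G$ and $1$ at the point $s^\star=\varepsilon^2/(d^2-p_G)$ where those two tie. For every other finite group, a nonempty open set of targets has the ladder $G\to1$.

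For a fixed target, commutativity is therefore not the dividing line. The group $C_2\times C_2$ never has the ladder $G\to1$, and the quaternion group can.

## 4. Examples

### 4.1 Reflections force an intermediate architecture

Let the dihedral group $G$ of order $2d$, $d\ge3$, act on signals on $\mathbb Z_d$. Only the identity fixes the pair $(0,1)$, so the action is ample. The shifts $C_d$ and the $d$ reflection subgroups $T_j$ partition $G$, and (3) becomes
$$r_{C_d}+\frac2d\sum_{j=1}^d r_{T_j}=2r_G+r_1 .$$
So almost every target has an intermediate rung. Table 1 gives further cases.

**Table 1.** Unavoidable intermediate architectures.

| Group | Signals | $b(G)$ |
|---|---|---|
| Shifts | $\mathbb Z_d$ | $0$ |
| Shifts and reflections, $d\ge3$ | $\mathbb Z_d$ | $1$ |
| Translations, $N$ composite | $\mathbb Z_N^k$ | $0$ |
| Translations, $N$ prime | $\mathbb Z_N^k$ | $\min(k-1,2)$ |
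| Translations and quarter turns, $N\ge3$ | $\mathbb Z_N^2$ | $0$ for even $N$, $1$ for odd $N$ |
| Rotations of a Platonic solid | regular representation | $1$ |
| Their double covers in $SU(2)$, and $Q_8$ | regular representation | $0$ |
| Coordinate reflections of $\mathbb R^3$ | regular representation | $2$ |

### 4.2 Abandoned symmetries can return

**Proposition 7 (Cyclic ladders).** Let $C_d$ act on $\mathbb R^d$ by shifts. Every decreasing sequence of divisors from $d$ to $1$ lists the subgroup orders of a ladder. In particular, all divisors occur in the ladder of
$$W=\sum_{e\mid d,\ e>1}\sqrt{\Lambda(e)}\;U_e ,$$
for which $\delta_{C_k}^2=\log k$. Here $\Lambda$ is the von Mangoldt function and $U_e$ is the unit-norm multiple of $\operatorname{diag}(\cos(2\pi j/e))_{j\in\mathbb Z_d}$.

Table 2 evaluates (2) for this target. The shift by six positions lies in $C_k$ exactly when $k$ is even. The best architecture therefore enforces it up to $n=660$, drops it, and enforces it again for $933\le n\le1626$.

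**Table 2.** The optimal subgroup for $d=12$ and $\sigma=0.5$, with the target rescaled to $\varepsilon=0.2$.

| $n$ | 14–281 | 282–472 | 473–660 | 661–932 | 933–1626 | $\ge1627$ |
|---|---|---|---|---|---|---|
| optimum | $C_{12}$ | $C_6$ | $C_4$ | $C_3$ | $C_2$ | $C_1$ |

### 4.3 A single random defect rarely collapses

Even where the ladder $G\to1$ is possible, it need not be typical.

**Proposition 8 (Random defects).** Let $\rho$ be the regular representation, and let the defect direction be uniform on the unit sphere of $\mathcal V_G^\perp$. Along any sequence of groups whose number of subgroups tends to infinity, the probability of the ladder $G\to1$ tends to zero.

Mohammad et al. state their collapse for the risk averaged over defects. Their appendix on expectation conventions also asserts it for a fixed generic defect. By Propositions 7 and 8 and Appendix B, that extension fails for small defects. It fails with positive probability for every composite $d$, and with probability tending to one as the number of divisors grows.

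### 4.4 Ampleness cannot be dropped

The group $S_d$ is not partitioned for $d\ge6$. However, its action on $\mathbb R^d$ is not ample, and for large $d$ the conclusion of Theorem 5 fails there for every target with a defect.

**Proposition 9 (Permutation layers).** Let $G=S_d$ permute the coordinates of $\mathbb R^d$. For every target with $\varepsilon>0$ there is a subgroup $H$ with $r_H(s)<\min\{r_G(s),r_1(s)\}$ whenever
$$\frac{\varepsilon^2}{d^2-2}\le s<\frac{\varepsilon^2}{18\,d\,(1+\log d)}.$$

The range is nonempty for $d\ge103$, and its endpoints have ratio of order $d/\log d$.

## 5. Related work

**Choosing a symmetry group.** Elesedy and Zaidi (2021) computed the gain from averaging least squares over a correct symmetry. Huang et al. (2023, Theorem 2) added the bias of an incorrect one and posed the resulting model selection problem. Petrache and Trivedi (2023) bound the trade-off for general model classes. Nembé (2026) selects a symmetry level from a nested family of cyclic groups in covariance estimation. The closest work is Mohammad et al. (2026), from which we take the model, the word "ladder" and the all-or-nothing question. Our proof of Theorem 4 perturbs a version of their graded defect. These papers evaluate or bound risks. To our knowledge, the set of attainable optimal sequences has not been studied.

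**Searching the subgroup lattice.** Christie and Aston (2023) and Soleymani et al. (2026) estimate the exact symmetry group of a target. Exact invariance passes to subgroups, which lets a search discard whole branches of the lattice. Theorem 3 shows that the next risk-optimal group need not lie below the current one.

**Relations among subgroup averages.** The group-algebra identity behind (3) is classical. Accola (1970) used it for genera of quotient surfaces, and Kani and Rosen (1989) for Jacobians. Biasse et al. (2022) survey and generalize such relations. A linear relation involving the trivial subgroup exists as soon as $G$ has a noncyclic subgroup whose order is a product of two primes (Funakura; their Theorem 2.9 and Proposition 2.7). A forbidden step requires a relation with a particular sign pattern, and Lemma A2 shows that this forces a partition.

Partitions over a subgroup are Zappa's strict $S$-partitions (Zappa, 2003). Lemmas A3 and A4 are standard arguments from the theory of partitions, included for completeness. The exceptional groups are among the $P$-groups familiar from subgroup lattices (Schmidt, 1994).

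## 6. Limitations

(i) The ladder is defined by the true risk. We do not claim that it can be identified from the same $n$ samples. An unavoidable rung may also be short and its advantage small. No uniform lower bound is possible, because (4) below with $w=0$ gives a target for which all subgroups tie at one point.

(ii) The prohibitions extend to averaging nonlinear predictors, by Proposition 2. The constructions are proved only for the linear Gaussian model with an ample action.

(iii) We determine all steps, all nested ladders, the shortest length and all ladders of cyclic convolution. We do not classify the longer non-nested ladders of a general group, and for these the selection rule alone is insufficient. For example, let the four characters of $C_2\times C_2$ have multiplicities $0,1,2,3$ in $\rho$. This action is ample, and $p_A,p_B,p_C=18,20,26$. Each step of $G\to A\to B\to C\to1$ is allowed. But by (3), the three intermediate rungs cannot all beat the endpoints at $s^\star$, so this is not a ladder.

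## 7. Conclusion

The group constrains the order in which an optimal architecture gives up its symmetries, whatever the target. A transition is forbidden exactly when the larger subgroup is partitioned over the smaller one. Consequently, the groups that cannot lose all their symmetry in one step are those on the Baer–Kegel–Suzuki list, and no group forces more than two intermediate architectures. Since sideways moves are always allowed, a method that only removes constraints as data accumulate can miss the optimum on an open set of targets.

## Impact Statement

This work is theoretical and reports no experiments. Its practical bearing is on searches over symmetry groups, which should include subgroups incomparable with the current choice.

## Appendix A. Proofs

We use two elementary facts freely. A group is not the union of two proper subgroups. The complement of a proper subgroup generates the group. For $w:G\to\mathbb R$, we write $\bar w(H)$ for the average of $w$ over $H$.

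**Proof of Proposition 1.** We have $\delta_H^2=\|W\|^2-\langle W,\Pi_HW\rangle$, and by (1) distinct subgroups have distinct projections. So, outside a null set, the numbers $\delta_H$ are distinct. In particular $\delta_H>0$ for $H\ne1$, and subgroups with equal parameter counts never tie.

Suppose three subgroups tie at some $s$. Name them so that $p_L=ap_H+(1-a)p_K$ with $0<a<1$. Then
$$\big\langle W,\big(\Pi_L-a\Pi_H-(1-a)\Pi_K\big)W\big\rangle=0 .$$
This quadratic form is nonzero, because strict convexity gives
$$\operatorname{tr}\big[(a\Pi_H+(1-a)\Pi_K)^2\big]<ap_H+(1-a)p_K=\operatorname{tr}\Pi_L^2.$$
Triple ties are therefore confined to a null set too. For the remaining targets, the lower envelope of the lines $r_H$ gives a ladder.

Finally, the crossing point of $r_{H_{i-1}}$ and $r_{H_i}$ is continuous in $W$. The other conditions defining a ladder are finitely many strict inequalities. This proves openness. ∎

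**Proof of Proposition 2.** The indicator functions satisfy $\sum_j\mathbf 1_{L_j}=\mathbf 1_H+(m-1)\mathbf 1_K$. Summing over $G$ shows that the total weights agree. Summing against the action gives
$$\sum_j|L_j|\Pi_{L_j}=|H|\Pi_H+(m-1)|K|\Pi_K.$$
Both risks are affine in $\Pi_L$. The first is $\|W\|^2-\langle W,\Pi_LW\rangle+s\operatorname{tr}\Pi_L$, and the second is $\|f^\star\|^2+\langle\Pi_Lf,f-2f^\star\rangle$. ∎

### A.1 Constructing targets

**Lemma A1 (Realization).** Let $A$ be a symmetric positive definite operator on $\mathcal M$, and let $w:G\to\mathbb R$. For every sufficiently small $\eta>0$ there are a target $W$ and a constant $c$ with
$$r_H(s)=c+\operatorname{tr}\big((sI-A)\Pi_H\big)+\eta\,\bar w(H)\qquad\text{for all $H$ and $s$.}$$

*Proof.* Symmetrizing $w$ does not change $\bar w$, so assume $w(g)=w(g^{-1})$. Let $T_g$ be the operator $V\mapsto g\cdot V$, and put $\varphi(g)=\operatorname{tr}(AT_g)-\eta w(g)$.

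The matrix $(\operatorname{tr}(AT_{g^{-1}h}))_{g,h}$ is the Gram matrix of the operators $T_gA^{1/2}$. These are linearly independent, as one sees by applying them to $A^{-1/2}U$. Hence the symmetric matrix $\Phi=(\varphi(g^{-1}h))_{g,h}$ is positive definite for small $\eta$.

Regard $\Phi$ as an operator on the span of the orthonormal vectors $g\cdot U$. It commutes with $G$, and so does $\Phi^{1/2}$. Thus $W=\Phi^{1/2}U$ satisfies $\langle W,g\cdot W\rangle=\varphi(g)$. Averaging over $H$ gives $\|\Pi_HW\|^2=\operatorname{tr}(A\Pi_H)-\eta\bar w(H)$. Take $c=\|W\|^2$. ∎

For $A=I$ the lemma reads
$$r_H(1+\eta t)=c+\eta\,\big(\bar w(H)+t\,p_H\big).\tag{4}$$

This gives a *polygon criterion*. Consider a sequence from $G$ to $1$ with increasing parameter counts. Suppose the polygonal line through the points $(p_{H_i},\bar w(H_i))$ has strictly increasing slopes, and the point of every other subgroup lies strictly above it. Then the sequence is a ladder. Indeed, let $-t_i$ be the slope of the $i$th segment. The transition points are $1+\eta t_i$, which are positive for small $\eta$.

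**Lemma A2 (Separation).** Suppose $K<H$ and $H$ is not partitioned over $K$. Then there is $u:H\setminus K\to\mathbb R$ with total sum zero whose sum over $L\setminus K$ is positive for every subgroup $L$ with $K<L<H$.

*Proof.* If there is no such $L$, take $u=0$. Otherwise we use Gordan's alternative. Given finitely many vectors in a Euclidean space, either some vector has positive inner product with all of them, or a nontrivial nonnegative combination of them vanishes.

Apply this to the projections of the $\mathbf 1_{L\setminus K}$ onto the zero-sum functions on $H\setminus K$. If no $u$ exists, there are weights $c_L\ge0$, not all zero, for which
$$\sum_{L\ni x}c_L$$
has the same value at every $x\in H\setminus K$. This value is positive.

For such an $x$, let $\mathcal F_x=\{L:c_L>0,\ x\in L\}$ and $I_x=\bigcap_{L\in\mathcal F_x}L$. Then $x\in I_x$ and $K<I_x<H$. If $y\in I_x\setminus K$, then $\mathcal F_x\subseteq\mathcal F_y$. These two families have the same total weight, so they are equal, and $I_y=I_x$. The distinct $I_x$ therefore partition $H$ over $K$, a contradiction. ∎

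**Proof of Theorem 3.** By (1), the assumption $p_H<p_K$ excludes $H\le K$. If $H$ is partitioned over $K$ and both minimize the risk at $s$, then by (3) so does every part. Hence $H\to K$ is not a step.

In the remaining cases we construct $w$ whose sum is zero over $H$ and over $K$, and positive over every other subgroup $L$.

*Incomparable subgroups.* Put
$$w(g)=\begin{cases}1& g=1,\\ 0& g\in(H\cap K)\setminus\{1\},\\ -1/|H\setminus K|& g\in H\setminus K,\\ -1/|K\setminus H|& g\in K\setminus H,\\ 2& g\notin H\cup K.\end{cases}$$
If $L\not\subseteq H\cup K$, the sum over $L$ is at least $2+1-1-1>0$. Otherwise $L$ lies in $H$ or in $K$, say in $H$. Its sum is then $1-|L\setminus K|/|H\setminus K|$. This is positive unless $L\supseteq H\setminus K$, which forces $L=H$ and gives sum zero.

*Nested subgroups.* Take $u$ from Lemma A2 and $M>\sum_x|u(x)|$. Put $w=u$ on $H\setminus K$ and $w=M$ outside $H$. On $K$, put $w(1)=M(|K|-1)$ and $w=-M$ elsewhere. The sum over $L\cap K$ is $M(|K|-|L\cap K|)$. So unless $K\le L\le H$, the sum over $L$ is at least $M-\sum_x|u(x)|>0$. If $K\le L\le H$, it equals the sum of $u$ over $L\setminus K$, which has the required sign.

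In both cases, (4) gives a target for which $H$ and $K$ are the only minimizers at $s=1$. Since $p_H\ne p_K$, for all nearby targets they remain the only minimizers at their crossing point. By Proposition 1, one of these targets has a ladder. Ties for the minimum occur only at its transition points, so $H\to K$ is one of its steps. ∎

**Proof of Theorem 4.** Necessity follows from Theorem 3.

For sufficiency, let $A$ have eigenvalue $s_1+1$ on $\mathcal V_G$ and eigenvalue $s_i$ on $\mathcal V_{H_i}\cap\mathcal V_{H_{i-1}}^\perp$. In an orthonormal eigenbasis $(E_a)$ with eigenvalues $\alpha_a$,
$$\operatorname{tr}\big((s_iI-A)\Pi_L\big)=\sum_a(s_i-\alpha_a)\,\|\Pi_LE_a\|^2 .$$
This is at least the sum of the negative coefficients. Equality holds exactly when $\mathcal V_{H_{i-1}}\subseteq\mathcal V_L\subseteq\mathcal V_{H_i}$, that is, when $H_i\le L\le H_{i-1}$.

Put $w(1)=0$, and define $w$ on each $H_{i-1}\setminus H_i$ by Lemma A2. Then $\bar w(H_i)=0$ for all $i$, and $\bar w(L)>0$ whenever $H_i<L<H_{i-1}$. Now apply Lemma A1. For small $\eta$, the subgroups outside the interval $[H_i,H_{i-1}]$ remain strictly suboptimal at $s_i$. Inside the interval, the term $\eta\bar w$ leaves only the two ends as minimizers. ∎

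### A.2 The shortest ladder

**Lemma A3.** If $G$ is partitioned over $C$, then $C$ is normal or equal to its normalizer.

*Proof.* Suppose $x\notin C$ normalizes $C$, and let $L$ be the part containing $x$. For $y\notin L$, the elements $y$ and $xy$ lie outside $L$. They lie in different parts, since a common part would contain $x$. The subgroup $y^{-1}Cy=(xy)^{-1}C(xy)$ lies in both parts, hence in $C$. So every $y\notin L$ normalizes $C$, and these elements generate $G$. ∎

**Lemma A4.** Let $P$ be a partitioned finite group.

(a) Commuting nonidentity elements in different parts have the same order.

(b) If every subgroup of prime order is normal, then $P$ is elementary abelian of rank at least two.

Conversely, a group of composite order whose nonidentity elements all have prime order is partitioned.

*Proof.* (a) Otherwise we can name the elements so that $x^a=1\ne y^a$ for some $a$. Then $(xy)^a=y^a$ is a nonidentity element of the part of $xy$ and of the part of $y$. These parts coincide, so they contain $x$, a contradiction.

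(b) Two subgroups of prime order in different parts are normal and meet trivially. They therefore commute, and by (a) have the same order. There are at least two parts, and each contains a subgroup of prime order. So all such subgroups have one order $q$, and $P$ is a $q$-group. Its normal subgroups of order $q$ are central.

Every $y\neq1$ thus commutes with an element of order $q$ in another part. By (a), $y$ has order $q$, and hence is central. The rank is at least two because a group of prime order is not partitioned.

For the converse, take the subgroups of prime order as parts. ∎

**Proof of Theorem 5.** A ladder with at most one intermediate rung is a chain, so Theorem 4 applies to it. In particular, $b(G)=0$ exactly when $G$ is not partitioned.

*Step 1: a partitioned group with $b(G)>1$ is exceptional.* Let $C\le G$ have prime order. Then $C$ is proper and not partitioned. Since $G>C>1$ is not a ladder, $G$ is partitioned over $C$. By Lemma A3, every subgroup of prime order is therefore normal or self-normalizing.

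If all of them are normal, then $G\cong\mathbb F_q^k$ by Lemma A4. Since $G/C$ is partitioned, $k\ge3$.

Otherwise, take a self-normalizing $C$ of prime order. It meets $g^{-1}Cg$ trivially for all $g\notin C$. By Frobenius's theorem, a subgroup with this property has a normal complement, so $G=N\rtimes C$.

A subgroup $D\le N$ of prime order cannot be self-normalizing in $G$. If it were, its conjugates would supply
$$\frac{|G|}{|D|}(|D|-1)\ge\frac{|G|}2\ge|N|$$
nonidentity elements of $N$. Hence every such $D$ is normal in $G$.

Let $L_1,\dots,L_m$ partition $G$ over $C$. Since $L_j=(L_j\cap N)C$, we have $1<L_j\cap N<N$, and these intersections partition $N$. By Lemma A4, $N\cong\mathbb F_q^k$ with $k\ge2$. A generator of $C$ preserves every line of $N$, so it acts as a scalar. The scalar is not $1$, because $C$ is self-normalizing. Thus $G$ is exceptional.

*Step 2: an exceptional group has $b(G)\ge2$.* Write $V=\mathbb F_q^k$. If the scalar $\lambda\ne1$ has prime order $a$, then $1+\lambda+\dots+\lambda^{a-1}=0$, so $(v,\lambda)^a=1$ for all $v\in V$. Hence all nonidentity elements of $G$ have prime order. By Lemma A4, every subgroup or quotient of composite order is partitioned. This includes $G$ itself.

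The middle rung of a ladder $G>H>1$ would therefore have prime order. But $G$ is partitioned over every such $H$:

- If $H\le V$, then $H$ is normal and $G/H$ has composite order.
- If $H\not\le V$, then $G=V\rtimes H$. The subgroups $YH$, with $Y$ a line of $V$, partition $G$ over $H$.

So no such ladder exists.

*Step 3: an exceptional group has $b(G)\le2$.* Let $N$ now be a proper subgroup with the least parameter count. Let $C$ be generated by an element outside $N$, so that $C$ has prime order and $C\cap N=1$. By Step 2 there is a subgroup $L$ with $C<L<G$. Hence $p_G<p_N\le p_L<p_C<p_1$.

Put $w=0$ on $N$, $w=-1$ on $C\setminus\{1\}$, and $w=M$ on the nonempty remainder of $G$. Then $\bar w(N)=\bar w(1)=0$ and $\bar w(C)<0$, while $\bar w(G)\to\infty$ as $M\to\infty$. For large $M$, the polygonal line through the points of $G,N,C,1$ has strictly increasing slopes. It is zero at $p_N$ and negative on $(p_N,p_1)$.

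Any other subgroup $J$ has $p_N\le p_J<p_1$. If $J\subseteq N\cup C$, then $J<N$, so $\bar w(J)=0$ and $p_J>p_N$. Otherwise $\bar w(J)>0$ once $M>|C|$. In both cases the point of $J$ lies strictly above the line. By the polygon criterion, $G\to N\to C\to1$ is a ladder. ∎

**Proof of Corollary 6.** The listed groups are exactly the partitioned ones. For these, Proposition 1 and Theorem 5 give almost every target a ladder with $\ell\ge2$. If $G$ and $1$ were minimizers at $s^\star$, they would be consecutive rungs, which they are not. So another subgroup is strictly better there. For all other groups, $G\to1$ is a ladder, and Proposition 1 gives an open set of targets. ∎

### A.3 The examples

**Verification of Table 1.** The abelian rows follow from Lemma A4 and Theorem 5.

The dihedral groups are partitioned as in Section 4.1, and the Platonic rotation groups are partitioned by their axes. None is exceptional. A dihedral group of order $2d$ in which all nonidentity elements have prime order has $d$ prime, so its order has too few prime factors. The orders $12$, $24$ and $60$ are not orders of exceptional groups.

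The action of $\mathbb Z_N^2\rtimes C_4$ is ample, by the pair $((0,0),(1,0))$. For odd $N$, no nontrivial rotation fixes a nonzero vector, so the group is Frobenius. It is not exceptional, since it has elements of order four. For even $N\ge4$, the translation by $(N/2,N/2)$ is a central involution. By Lemma A4(a), its part would contain both the quarter turn and the unit translation, which generate the group.

Finally, $Q_8$ and the double covers have a unique, central involution. By Lemma A4(a), its part would contain every element. ∎

**Proof of Proposition 7.** The averages $\bar w(C_k)$ can be prescribed arbitrarily. Treat the divisors in increasing order, and adjust $w$ at a generator of $C_k$, which lies in no smaller subgroup. Prescribe $\bar w(C_k)=p_{C_k}^2$ on the chosen divisors and a large value on the others. The counts $p_{C_k}=d^2/k$ are distinct, so the polygon criterion applies.

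For the explicit target, the $U_e$ are orthonormal. Averaging over shifts by multiples of $d/k$ fixes $U_e$ if $e\mid d/k$, and annihilates it otherwise. Since $\sum_{e\mid m}\Lambda(e)=\log m$, we get
$$\delta_{C_k}^2=\log d-\log(d/k)=\log k.$$
The points $(p_{C_k},\delta_{C_k}^2)$ lie on the graph of $p\mapsto\log(d^2/p)$. This function is decreasing and strictly convex, so every subgroup is a rung. ∎

**Proof of Proposition 8.** Here $d=|G|\to\infty$. The ladder does not depend on the size of the defect, so take the defect to be a standard Gaussian vector $Z\in\mathcal V_G^\perp$. For $1<H<G$ put
$$B_H=\Pi_H-\Pi_G-\frac{p_H-p_G}{p_1-p_G}(I-\Pi_G),\qquad Q_H=\langle Z,B_HZ\rangle .$$
Then $Q_H=r_G(s^\star)-r_H(s^\star)$, so the ladder $G\to1$ requires $Q_H<0$ for every such $H$. Also $\operatorname{tr}B_H=0$, $\|B_H\|_{\rm op}\le1$ and $\operatorname{Cov}(Q_H,Q_K)=2\operatorname{tr}(B_HB_K)$.

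The trace of $g$ on $\mathcal M$ is $d^2$ for $g=1$ and zero otherwise. Therefore $\operatorname{tr}(\Pi_H\Pi_K)=d^2|H\cap K|/(|H||K|)$. With $a_H=(|H|-1)/(d-1)$, expanding gives
$$\operatorname{tr}(B_HB_K)=\frac{d^2(d-1)}{|H||K|}\,\big(a_{H\cap K}-a_Ha_K\big).$$
Since $2\le|H|\le d/2$, it follows that
$$\operatorname{tr}B_H^2=\frac{d^2}{|H|}\cdot\frac{|H|-1}{|H|}\cdot\frac{d-|H|}{d-1}\ge\frac d2 .$$

Let $H\ne K$ with $|H|\ge|K|$, and put $z=a_{H\cap K}$. Then $z\le a_K$ and $z\le a_H/2$, so
$$\operatorname{Corr}(Q_H,Q_K)=\frac{z-a_Ha_K}{\sqrt{a_Ha_K(1-a_H)(1-a_K)}}\le\frac{z\,(1-a_H)}{\sqrt{a_Ha_K}\,(1-a_H)}\le\frac1{\sqrt2}=:\kappa .$$

Fix $m$, and choose $m$ intermediate subgroups in each group far enough along the sequence. Pass to a subsequence on which the probability of $G\to1$ tends to its limit superior and the $m\times m$ correlation matrices converge. Any fixed linear combination of the standardized $Q_H$ is a centred Gaussian quadratic form whose operator norm tends to zero. By the Lyapunov and Cramér–Wold theorems, the standardized vector converges to a centred Gaussian vector. Its off-diagonal correlations are at most $\kappa$.

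By Slepian's inequality, raising these correlations to $\kappa$ can only increase the probability that all coordinates are nonpositive. The limit superior is thus at most
$$\mathbb P\big(\sqrt\kappa\,\zeta_0+\sqrt{1-\kappa}\,\zeta_j\le0\ \text{ for }j=1,\dots,m\big),$$
where the $\zeta_j$ are independent standard normals. Conditioning on $\zeta_0$ shows that this tends to zero as $m\to\infty$. ∎

**Proof of Proposition 9.** Let $R=W-\Pi_GW$. In some row $i$ of $R$, the entries of one sign have squared sum at least $\varepsilon^2/(2d)$. Let their absolute values be $v_1\ge v_2\ge\cdots$. Choose $k$ to maximize $kv_k^2$. Then
$$\sum_jv_j^2\le kv_k^2\sum_{j\le d}\frac1j\le kv_k^2\,(1+\log d).$$

Let $B$ be the set of columns of the first $k$ entries, and let $H$ be the group of permutations fixing $i$ and preserving $B$. It fixes the unit-norm matrix $E=e_i\mathbf 1_B^\top/\sqrt k$, so
$$\delta_G^2-\delta_H^2=\|\Pi_HR\|^2\ge\langle R,E\rangle^2\ge kv_k^2\ge\frac{\varepsilon^2}{2d(1+\log d)}.$$

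The group $H$ is a product of symmetric groups on at most three blocks, one of which is $\{i\}$. It has at most $3^2+2=11$ orbits on pairs, while $p_G=2$. So $p_H-p_G\le9$, and the upper bound on $s$ gives $r_H(s)<r_G(s)$. The lower bound on $s$ gives $r_G(s)\le r_1(s)$. ∎

## Appendix B. Constrained least squares

**Proposition 10.** Let $\tilde W_H$ be least squares constrained to $\mathcal V_H$. For fixed $d$, as $n\to\infty$ and uniformly in $W$,
$$\mathbb E\|\tilde W_H-W\|^2=(1+o(1))\big(\delta_H^2+\sigma^2p_H/n\big).$$

*Proof.* Let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$ and $D=W-\Pi_HW$. Define the operator $\Gamma V=\Pi_H(V\hat\Sigma)$ on $\mathcal V_H$. It is symmetric, and its eigenvalues lie between the extreme eigenvalues of $\hat\Sigma$. Since $\Pi_HD=0$, the normal equations read
$$\Gamma(\tilde W_H-\Pi_HW)=\Pi_H\big(D(\hat\Sigma-I)\big)+\frac\sigma n\,\Pi_H\sum_i\xi_ix_i^\top .$$
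Given the inputs, the last term has mean zero and covariance $\sigma^2\Gamma/n$. Hence
$$\mathbb E\|\tilde W_H-W\|^2=\delta_H^2+\mathbb E\big\|\Gamma^{-1}\Pi_H\big(D(\hat\Sigma-I)\big)\big\|^2+\frac{\sigma^2}n\,\mathbb E\operatorname{tr}\Gamma^{-1}.$$

The middle term is at most $\delta_H^2\,\mathbb E\big[\|\hat\Sigma^{-1}\|_{\rm op}^2\|\hat\Sigma-I\|_{\rm op}^2\big]$. Also $|\operatorname{tr}\Gamma^{-1}-p_H|\le p_H\|\hat\Sigma^{-1}\|_{\rm op}\|\hat\Sigma-I\|_{\rm op}$.

Now $\hat\Sigma\to I$ in $L^4$. Each diagonal entry of $\hat\Sigma^{-1}$ has law $n/\chi^2_{n-d+1}$, so $\|\hat\Sigma^{-1}\|_{\rm op}\le\operatorname{tr}\hat\Sigma^{-1}$ is bounded in $L^4$ for large $n$. By Cauchy–Schwarz, both relative errors tend to zero, at rates independent of $W$. ∎

To apply this, let the unit defect $R\in\mathcal V_G^\perp$ have ladder $(H_i)$, and fix $s\in(s_{i+1},s_i)$. Take $W=W_{\rm eq}+\varepsilon R$ with $W_{\rm eq}\in\mathcal V_G$, and $n=\lfloor\sigma^2/(s\varepsilon^2)\rfloor$. As $\varepsilon\to0$, each constrained risk divided by $\varepsilon^2$ tends to the risk $r_H(s)$ of $R$. So, for all sufficiently small $\varepsilon$, the rung $H_i$ is also the unique best architecture for constrained least squares.
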